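# The Quantum Query Complexity of a Full Run of Expectation-Maximization for Well-Conditioned Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Expectation-Maximization for Gaussian mixtures has been analyzed one iteration at a time. We determine the worst-case query complexity of a whole run: $T$ iterations from a given initial model, each with error at most $\delta$. We assume that the dimension, the number of components, the data norms and the conditioning of the iterates are bounded by a sufficiently large fixed power of $\log(1/\delta)$, and that the dataset has at least $\mathrm{polylog}(1/\delta)/\delta^2$ rows. The run then takes $\widetilde\Theta(\min\{\sqrt T/\delta,\,1/\delta^2\})$ quantum queries to the rows, against $\widetilde\Theta(1/\delta^2)$ classical queries for every $T$. The quadratic speedup available for one iteration therefore shrinks by a factor $\sqrt T$, and vanishes at $T\approx1/\delta^2$. Once $T$ exceeds a fixed power of $\log(1/\delta)$, the lower bound holds for two balanced Gaussians, even if only the last model is required.

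## 1 Introduction

Many quantum algorithms for machine learning accelerate the inner step of an iterative classical method. Their cost is quoted per iteration, in the hope that the advantage carries over to the whole computation.

We examine this hope for Expectation-Maximization (EM), the standard method for fitting a Gaussian mixture (Dempster et al., 1977). Kerenidis, Luongo and Prakash (2020) gave a quantum version, QEM. For a dataset $V\in\mathbb R^{n\times d}$ and $k$ components, their stated time per iteration is
$$\widetilde O\big(d^2k^{4.5}\eta^3\kappa(V)\kappa(\Sigma)\mu(\Sigma)/\delta_\mu^3\big).$$
Here $\eta$ is the ratio of the largest to the smallest squared row norm, $\kappa$ denotes a condition number, $\mu(\Sigma)\le\sqrt d$, and $\delta_\mu$ is the precision. They expect QEM to need about as many iterations as classical EM.

A classical algorithm, however, need not return to the data at every iteration. Suppose that all parameters other than $n$, $T$ and the precision $\delta$ are polylogarithmic. Then one sample of $\widetilde O(1/\delta^2)$ rows is accurate for all models at once. Amplitude estimation performs an iteration with $\widetilde O(1/\delta)$ queries, but repeating it costs $\widetilde O(T/\delta)$. We determine how much of this quantum work can be shared between iterations.

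**Result** (see Theorem 4.5). *Let $\Lambda$ be a sufficiently large fixed power of $\log(1/\delta)$, and let $n\ge\Lambda/\delta^2$. On $\Lambda$-regular instances (Definition 2), the worst-case number of row queries needed for $T$ iterations of EM from a given model, each with error at most $\delta$, is*
$$\widetilde\Theta\Big(\min\Big\{\frac{\sqrt T}{\delta},\frac1{\delta^2}\Big\}\Big)\ \text{ quantumly},\qquad \widetilde\Theta\Big(\frac1{\delta^2}\Big)\ \text{ classically}.$$

The main contribution is the quantum lower bound. Its instances have $k=2$, $\eta=1$, mixing weights close to $1/2$, and polylogarithmic $d$, $\kappa(V)$ and $\kappa(\Sigma)$. It has two further consequences in the worst case.

- Running until the average log-likelihood improves by less than a small tolerance $\epsilon_\tau$ takes $\widetilde\Omega(\min\{1/(\delta\sqrt{\epsilon_\tau}),1/\delta^2\})$ queries.
- Definition 2 of Kerenidis et al. (2020) asks for a model close to the $T$-th *exact* iterate. Already for some polylogarithmic $T$ and inverse polylogarithmic accuracy, this takes $\widetilde\Omega(\sqrt n)$ queries (Corollary 4.6). This does not contradict their per-iteration theorem.

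The proof builds a dataset on which EM behaves like a clocked circuit. In $T$ iterations the circuit follows about $\sqrt T$ pointers through random tables stored in the data. We show that each pointer costs about $1/\delta$ quantum queries, until the total is enough to learn the tables.

Section 2 proves the bound for following pointers, and Section 3 collects facts about EM. Section 4 gives the algorithm, the hard instances and the main theorem.

### 1.1 Related work

QEM and the independent algorithm of Miyahara et al. (2019) extend q-means (Kerenidis et al., 2019). The closest lower bounds we know are those of Cornelissen, Doriguello, Luongo and Tang (2023), who improve and dequantize q-means. Their bounds concern a single centroid update and scale as $1/\delta$ in the quantum case, as for mean estimation (Nayak and Wu, 1999). We know of no earlier lower bound for quantum EM that grows with the number of iterations.

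Square-root savings are known for estimating many expectations that are fixed in advance (Huggins et al., 2021; Cornelissen et al., 2022). EM chooses its expectations adaptively. Garg et al. (2021) and Zhang and Li (2023) rule out quantum speedups for certain optimization problems, using black-box objectives in dimension polynomial in the inverse accuracy. Here the objective must be a mixture likelihood, the oracle returns data, and the dimension is polylogarithmic.

We borrow several ideas. Our algorithm iterates on a local classical surrogate, as in quantum analytic descent (Koczor and Benjamin, 2020). The query bound uses the compressed oracles of Zhandry (2019), which Hamoudi and Magniez (2021) extended to product distributions. Chung et al. (2021) and Blocki et al. (2020) applied that method to hash chains under standard queries. We need a reflection oracle instead, and a cost per link that grows with the table size.

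Our clock is an angular version of Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013). Our memory cells follow the parametron (Goto, 1959), and the data are built from random Fourier features (Rahimi and Recht, 2007). For $k$-means with many centers, long runs and embedded computations were constructed by Vattani (2011) and by Roughgarden and Wang (2016).

## 2 Preliminaries

Throughout, $\delta$ is sufficiently small and $L=\lceil\log_2(1/\delta)\rceil$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $L$. A quantity is *negligible* if it is $e^{-\Omega(L^2)}$; it remains so after multiplication by $2^{O(L)}$. Model parameters carry the Euclidean norm, with the Frobenius norm on matrices. Quantum operators carry the operator norm.

A *query* adds the binary description of the row $v_i$ into a register, controlled on $|i\rangle$. All other computation is free.

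**Theorem 2.1** (Mean estimation; Brassard et al., 2002). *For a known function $a:\mathbb R^d\to[-1,1]$ and $\epsilon\in(0,1)$, the mean of $a(v_i)$ over the rows can be estimated to within $\epsilon$, with failure probability $\beta\le1/3$, using $O(\epsilon^{-1}\log(1/\beta))$ queries.*

We next define the problem that EM will be made to solve, which is to iterate a tabulation hash function. Let $M$ be a power of two with $2^L\le M\le4^L$, and let $K=L^2\log_2M$. An *entry* is a pair $e=(j,y)\in[L^2]\times\{\pm1\}^{\log_2M}$, and it has a value $z_e\in\{\pm1\}^K$.

A string $s\in\{\pm1\}^K$, cut into $L^2$ blocks $s^{(j)}$, *uses* the entries $(j,s^{(j)})$. Let $G_z(s)$ be the coordinatewise product of their values. Put $s_0=(1,\dots,1)$ and $s_{i+1}=G_z(s_i)$. Given orthonormal vectors $|0\rangle$ and $|e,c\rangle$ for $c\in[K]$, define
$$|z\rangle=(L^2MK)^{-1/2}\sum_{e,c}z_{e,c}|e,c\rangle .$$
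Let $O_z$ exchange $|0\rangle$ and $|z\rangle$ and fix their orthogonal complement.

**Lemma 2.2** (Following pointers). *Let $1\le N\le\sqrt M$. An algorithm that outputs $s_N$ with probability at least $1/2$, for uniformly random $z$, makes at least $N\sqrt M/100$ calls to $O_z$.*

*Proof.* Suppose it makes fewer. Keep each $z_e$ in a register that starts in the uniform superposition $|+\rangle$ and has an extra basis vector $|\bot\rangle$. Let $Z_{e,c}$ be the diagonal operator with value $z_{e,c}$, and value $1$ on $\bot$. The oracle is $O=I+A-A^2$, where
$$A=(L^2MK)^{-1/2}\sum_{e,c}Z_{e,c}\otimes\big(|e,c\rangle\langle0|+|0\rangle\langle e,c|\big),\qquad\|A\|=1 .$$

Let $U$ be the reflection exchanging $|+\rangle$ and $|\bot\rangle$. Pass to the compressed picture by applying $U$ to every register, and mark conjugated operators with a tilde. Basis states are now *databases*, that is, partial tables. The initial database is empty, and a call adds at most two entries. All databases below therefore have fewer than $M/4$ entries. Let $\Phi$ be the diagonal operator giving the largest $i\le N$ for which the database contains the entries needed to compute $s_0,\dots,s_i$.

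*One register.* Fix $e$ and the contents of all other registers. Let $i$ be the value of $\Phi$ when register $e$ contains $\bot$. Then $\Phi$ is independent of register $e$, unless $i<N$ and $e$ is the only missing entry used by $s_i$.

In that case $s_{i+1}$ is a bijective function of $z_e$. Call a value of $z_e$ *exceptional* if each entry used by $s_{i+1}$ is either $e$ or present. Each block of $s_{i+1}$ then has at most $M/2$ possibilities, so at most a $2^{-L^2}$ fraction of the values are exceptional. On this register,
$$\Phi=(i+1)I-|\bot\rangle\langle\bot|+\Phi',$$
where $\Phi'$ is diagonal, has norm at most $N$, and is supported on exceptional values.

The operator $\Phi'$ commutes with $Z_{e,c}$. It also commutes with $U$ up to a negligible error, because $\Phi'(|+\rangle-|\bot\rangle)$ is negligible. Since $\widetilde Z_{e,c}|\bot\rangle=Z_{e,c}|+\rangle$,
$$[\Phi,\widetilde Z_{e,c}]=Z_{e,c}|+\rangle\langle\bot|-|\bot\rangle\langle+|Z_{e,c}+\text{negligible}.$$

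Delete the exceptional components of $Z_{e,c}|+\rangle$, and take the direct sum over the contents of the other registers. The commutator is then negligibly close to an anti-Hermitian operator $B_{e,c}$ with $B_{e,c}^\dagger B_{e,c}\preceq\Pi_e$. Here $\Pi_e$ projects on the databases in which $e$ is used by $s_\Phi$ or $s_{\Phi-1}$.

*One call.* Since $\sum_e\Pi_e\preceq2L^2I$, both $\sum B_{e,c}\otimes|e,c\rangle\langle0|$ and $\sum B_{e,c}\otimes|0\rangle\langle e,c|$ have norm at most $\sqrt{2L^2K}$. On the databases under consideration, $[\Phi,\widetilde A]$ thus has norm at most $3/\sqrt M$, and $[\Phi,\widetilde O]$ has norm at most $9/\sqrt M$. Each call raises the expectation of $\Phi$ by at most $9/\sqrt M$. At the end, $\Pr[\Phi=N]\le0.09$ by Markov's inequality.

*The output.* Let $\Gamma$ project on the event that $\Phi=N$ and the database's $s_N$ equals the output. Append a verifier that computes $s_1,\dots,s_N$ by copying the $NL^2$ values it needs into a transcript.

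Fix the output and all table registers but one. On the remaining register, $\Gamma$ is either constant, or supported on the exceptional values and at most one more value. As above, it commutes with $U$ up to a negligible error, and it commutes exactly with copying. So $\Gamma$ has probability at most $0.1$ after the verifier.

In the original picture, with probability at least $1/2$ the transcript certifies the output and agrees with the table registers. Each $U$ moves a basis vector $|z_e\rangle$ by $O(2^{-K/2})$, and a transcript involves at most $NL^2$ registers. The same event therefore has probability at least $0.49$ in the compressed picture. It implies $\Gamma$, a contradiction. ∎

**Lemma 2.3** (Simulating a sampled dataset). *Let $|*\rangle$ and the $|e,c\rangle$ be orthonormal square-integrable functions on a measure space. Let $\psi_z=a|*\rangle+a'|z\rangle$, for fixed reals with $a^2+a'^2=1$. Let $P_z$ be the image of the density $|\psi_z|^2$ under a fixed map into a finite subset of $\mathbb R^d$. Then $Q$ queries to a dataset of $n$ independent samples from $P_z$ can be simulated exactly with $2Q$ calls to $O_z$.*

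*Proof.* Purify the samples as $\psi_z^{\otimes n}$, so that a query is a fixed unitary that reads the addressed register. Adjoin a vector $|0\rangle$ to each register, and conjugate all registers by $O_z$. The initial state becomes $(a|*\rangle+a'|0\rangle)^{\otimes n}$, which does not depend on $z$. A query becomes the same fixed unitary, preceded and followed by $O_z$ on the addressed register. ∎

## 3 EM and Gaussian mixture models

A model $\gamma=(\theta_j,\mu_j,\Sigma_j)_{j\le k}$ has density $p_\gamma(v)=\sum_j\theta_j\mathcal N(v;\mu_j,\Sigma_j)$. Its *responsibilities* are $r_j(v)=\theta_j\mathcal N(v;\mu_j,\Sigma_j)/p_\gamma(v)$, and its average log-likelihood is $\ell(\gamma)=\frac1n\sum_i\log p_\gamma(v_i)$.

Put $\Psi(v)=(1,v,vv^{\mathsf T}-I)$. The *moments* $S$ and *natural parameters* $\xi$ of $\gamma$ are defined by
$$S_j=\theta_j\,(1,\ \mu_j,\ \Sigma_j+\mu_j\mu_j^{\mathsf T}-I),\qquad \log\big(\theta_j\mathcal N(v;\mu_j,\Sigma_j)\big)=\langle\xi_j,\Psi(v)\rangle .$$
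For a distribution $P$, the EM update $\mathrm{EM}_P(\gamma)$ is the model with moments $\mathbb E_P[r_j\Psi]$. We write $\mathrm{EM}_V$ when $P$ is uniform on the rows of $V$.

In this section $\Lambda\ge2$ bounds $k$, $d$ and the norms of the data points. A model is *$\Lambda$-regular* if, for all $j$,
$$\theta_j\ge1/\Lambda,\qquad\|\mu_j\|\le\Lambda,\qquad\Lambda^{-1}I\preceq\Sigma_j\preceq\Lambda I .$$
By their formulas, the maps $\gamma\mapsto S,\xi,r_j(v)$ and $S\mapsto\gamma$ are $\mathrm{poly}(\Lambda)$-Lipschitz on a $1/\mathrm{poly}(\Lambda)$-neighborhood of the regular models. Also $|\ell|\le\mathrm{poly}(\Lambda)$ there.

**Lemma 3.1** (One sample serves all models). *Let $\epsilon\le1/2$. With probability $0.99$, a sample from $P$ of size at least $\mathrm{poly}(\Lambda)\log(1/\epsilon)/\epsilon^2$ gives $(\mathbb E_P[r_j\Psi])_j$ to within $\epsilon$ for all $\Lambda$-regular models simultaneously.*

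*Proof.* The regular models have an $\epsilon/\mathrm{poly}(\Lambda)$-net of size $(\Lambda/\epsilon)^{O(kd^2)}$. Apply Hoeffding's inequality to each coordinate at each net point, and extend by the Lipschitz bound. ∎

**Lemma 3.2** (Ascent). *There is an absolute constant $c$ such that, if $\gamma$, $\gamma^*=\mathrm{EM}_V(\gamma)$ and $\gamma'$ are $\Lambda$-regular and $\|\gamma'-\gamma^*\|\le\delta$, then*
$$\ell(\gamma')-\ell(\gamma)\ge\Lambda^{-c}\|\gamma'-\gamma\|^2-\Lambda^c\delta^2 .$$

*Proof.* View a model as a joint law of a label and a point. Jensen's inequality gives
$$\ell(\gamma')-\ell(\gamma)\ge\sum_j\langle\xi'_j-\xi_j,S^*_j\rangle=\mathrm{KL}(\gamma^*\|\gamma)-\mathrm{KL}(\gamma^*\|\gamma').$$
Explicitly,
$$\mathrm{KL}(\gamma^*\|\gamma)=\mathrm{KL}(\theta^*\|\theta)+\sum_j\frac{\theta_j^*}2\Big(\|\Sigma_j^{-1/2}(\mu_j-\mu_j^*)\|^2+\sum_a(a-1-\log a)\Big),$$
where $a\in[\Lambda^{-2},\Lambda^2]$ runs over the eigenvalues of $\Sigma_j^{-1/2}\Sigma_j^*\Sigma_j^{-1/2}$. On regular models, the divergence is therefore within a factor $\mathrm{poly}(\Lambda)$ of the squared distance. Finally, $\|\gamma^*-\gamma\|^2\ge\frac12\|\gamma'-\gamma\|^2-\delta^2$. ∎

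## 4 The cost of a run of EM

**Approximate runs.** Every iteration may make an arbitrary error of bounded size.

**Definition 1.** A *$\delta$-run* of length $T$ is a sequence of models $\gamma^0,\dots,\gamma^T$ with $\|\gamma^{t+1}-\mathrm{EM}_V(\gamma^t)\|\le\delta$ for all $t<T$.

**Dataset assumptions.** We exclude vanishing and collapsing components by a promise.

**Definition 2.** Given $\delta$ and $T$, an instance $(V,\gamma^0)$ is *$\Lambda$-regular* if $k,d,\|v_i\|\le\Lambda$ and every $\delta$-run of length at most $T$ from $\gamma^0$ consists of $\Lambda$-regular models.

**Quantum access.** Each map on the data in Definition 3 of Kerenidis et al. (2020) can be implemented with $O(1)$ queries. In our hard instances all rows have the same known norm, so access to the norms adds nothing. The lower bound thus covers the usual QRAM structure, with one tree per row and one for the norms. It does not cover arbitrary preprocessing, which could simply store the run.

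### 4.1 Algorithm and analysis

> **Algorithm 1: EM with local surrogates**
>
> **Require:** queries to $V$, a model $\gamma^0$, and parameters $\Lambda,\delta,T$.
>
> For $t=0,\dots,T-1$:
> 1. If $t=0$ or $\xi(\gamma^t)$ has left the current box, center a new box at $\xi(\gamma^t)$. Estimate the Taylor coefficients of $\xi\mapsto(\mathbb E_V[r_j\Psi])_j$ at its center.
> 2. Evaluate the estimated polynomial at $\xi(\gamma^t)$. Convert these moments into a model $\gamma^{t+1}$, rescaling the weights to sum to one.

**Lemma 4.1** (Upper bounds). *On a $\Lambda$-regular instance, a $\delta$-run of length $T$ can be computed with probability $2/3$ using $\mathrm{poly}(\Lambda,L)/\delta^2$ classical queries, or $\mathrm{poly}(\Lambda,L)\min\{\sqrt T/\delta,1/\delta^2\}$ quantum queries.*

*Proof.* It suffices to know the updated moments to within $\delta/\mathrm{poly}(\Lambda)$. Lemma 3.1 gives the classical bound, so assume $T\le\delta^{-2}$.

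Let $J$ be the dimension of $\xi$. Choose $\varrho=1/\mathrm{poly}(\Lambda)$ so that $|\langle h_j,\Psi(v)\rangle|\le1/4$ for all complex $h$ with $\|h\|_\infty\le\varrho$. The responsibility at $\xi+h$ is
$$r_je^{\langle h_j,\Psi\rangle}\Big/\sum_lr_le^{\langle h_l,\Psi\rangle},$$
which is holomorphic and bounded by $2$ on this polydisc. Divide a coordinate of $r_j\Psi$ by a suitable $\mathrm{poly}(\Lambda)$. By Cauchy's estimates, it then has an expansion $\sum_{\mathbf i}a_{\mathbf i}(v)(h/\varrho)^{\mathbf i}$ with real coefficients $|a_{\mathbf i}|\le1$.

Take $\epsilon=\delta/\mathrm{poly}(\Lambda)$. Use Theorem 2.1 to estimate the mean of $a_{\mathbf i}$ to within $\epsilon(2J)^{|\mathbf i|}$, and use the estimate $0$ when this tolerance is at least $1$. There are at most $J^b$ monomials of degree $b$. On the box $\|h\|_\infty\le\varrho/(4J^2)$, the error is therefore at most
$$\sum_bJ^b\,\epsilon(2J)^b(4J^2)^{-b}=2\epsilon .$$
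The cost per coordinate is proportional to $\sum_bJ^b/(\epsilon(2J)^b)=2/\epsilon$. A further factor $O(\log(\Lambda/\delta))$ makes all estimates in the run succeed together.

Summing Lemma 3.2 gives $\sum_t\|\gamma^{t+1}-\gamma^t\|^2\le\mathrm{poly}(\Lambda)(1+T\delta^2)$. By Cauchy–Schwarz, the run travels a total distance of at most $\mathrm{poly}(\Lambda)\sqrt T$. Leaving a box takes distance $1/\mathrm{poly}(\Lambda)$, so $\mathrm{poly}(\Lambda)\sqrt T$ boxes suffice. ∎

If old boxes are kept and reused, a packing argument bounds their number by $\Lambda^{O(kd^2)}$. For constant $\Lambda$, any number of iterations then costs $\widetilde O(1/\delta)$. A lower bound of order $\sqrt T/\delta$ must therefore let $\Lambda$ grow with $1/\delta$.

### 4.2 The hard instances

Fix $\omega=L^7$ and $\alpha=\omega^{-2}$.

#### 4.2.1 Making EM follow a potential

Let $m\le L^6$. We write $x\in(\mathbb R^2)^m$ in polar coordinates, $x_a=\rho_a\mathbf e(\varphi_a)$, where $\mathbf e(\varphi)=(\cos\varphi,\sin\varphi)$. A *bump* with center $x'$ is a function
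$$\mathsf b(x)=\exp\Big(-\tfrac12\sum_a\omega_a^2|x_a-x'_a|^2\Big),\qquad|x'_a|=1,\quad\omega_a\in\{0,1,\omega\}.$$
We call $\omega_a$ its *sharpness* in coordinate $a$.

A *bank* consists of $M$ bumps with the same sharpnesses, whose centers, together with the origin, are pairwise at distance at least $L$ in the seminorm $(\sum_a\omega_a^2|x_a|^2)^{1/2}$. A family of potentials is *admissible* if
$$F_z=\int\mathsf b\,d\nu(\mathsf b)+\lambda'\sum_{e,c}z_{e,c}\mathsf b_{e,c},\qquad W:=\|\nu\|_{\rm TV}+L^2K\lambda'\sqrt M\le\alpha^3 .$$
Here $\nu$ is a fixed signed measure, $\lambda'>0$, and for each $(j,c)$ the fixed bumps $\mathsf b_{(j,y),c}$ form a bank. A bank is charged for only $\sqrt M$ of its $M$ bumps. This is what will allow tables of size about $1/\delta^2$.

**Lemma 4.2** (EM simulates gradient ascent). *There is an absolute constant $C_0$ with the following property. Given an admissible family $F_z$ and angles $\varphi^0\in\mathbb R^m$, there are distributions $P_z$ as in Lemma 2.3, supported on one sphere about the origin. There are also a two-component model $\gamma^0$ and a rule that reads $m$ angles modulo $2\pi$ from a model, both independent of $z$.*

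*For every $z$ and $n\ge L^{C_0}/\delta^2$, a dataset $V$ of $n$ samples from $P_z$ satisfies the following with probability $0.99$, for all $\delta$-runs from $\gamma^0$ of any length.*

1. *The instance is $L^{C_0}$-regular, $\kappa(V)\le L^{C_0}$, and the weights are $1/2+o(1)$.*
2. *Moving $\gamma^t$ by $\epsilon\le L^{-C_0}$ changes its angles by at most $L^{C_0}\epsilon$.*
3. *The angles of $\gamma^t$ have lifts $\varphi^t\in\mathbb R^m$, starting at $\varphi^0$, such that*
$$\varphi_a^{t+1}-\varphi_a^t=(1+O(\alpha))\,\partial_{\varphi_a}F_z(x^t)+O(L^{C_0}\delta),\tag{1}$$
*where $x^t$ has angles $\varphi^t$ and radii in $[1-\alpha,1+\alpha]$.*

*Proof.* Let $R=L^8$, and choose $\Delta\in[4L^{14},4L^{14}+\pi]$ with $\cos\Delta=0$. Let $p\ge\Delta^6$ be a power of $L$, to be fixed in Step 5. The dimension is $d=2+4mp$.

*Step 1: points.* For $b\in\mathbb R^2$ put $[b]=\begin{pmatrix}b_1&b_2\\b_2&-b_1\end{pmatrix}$. Then $[b]^2=|b|^2I$ and $\mathrm{tr}([b][b'])=2\langle b,b'\rangle$.

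A *type* is a pair $(h,u)\in\mathbb R\times(\mathbb R^2)^m$ with $|h|\le\Delta+1$ and $|u_a|\le R$. A random point of this type has first coordinate $h$ and second coordinate $\pm\sqrt{4\Delta^2-h^2}$. Its other coordinates are the columns of the matrices
$$X_{a,l}=\sqrt2\,(I+[u_a]/R)^{1/2}O_{a,l},\qquad a\le m,\ l\le p .$$
The sign and the $2\times2$ signed permutation matrices $O_{a,l}$ are uniform and independent.

We always have $X_{a,l}X_{a,l}^{\mathsf T}=2(I+[u_a]/R)$, so $\|v\|^2=4\Delta^2+4mp$. Moreover,
$$\mathbb E[\Psi\mid h,u]=\Big(1,\ he_1,\ \mathrm{diag}(h^2-1,\,4\Delta^2-h^2-1)\oplus\bigoplus_a([u_a]/R)^{\oplus2p}\Big).\tag{2}$$
Our distribution on types will be invariant under $(h,u)\mapsto(-h,-u)$. Let $P$ be the resulting distribution on points, and put $h_2=\mathbb Eh^2$.

*Step 2: symmetric models.* Index the components by $\pm$. The *symmetric model* with parameters $(\mu,y)\in\mathbb R\times(\mathbb R^2)^m$ has weights $1/2$, means $\pm\mu e_1$, and covariances
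$$\mathrm{diag}(h_2-\mu^2,\,4\Delta^2-h_2)\oplus\bigoplus_a\Big(I\pm\frac R{2p}[y_a]\Big)^{\oplus2p}.$$
Its moments are $\frac12(\mathbb E\Psi\pm A)$, where $A$ is linear in $(\mu,y)$ and ranges over a fixed subspace $\mathcal A$.

For any two-component model, write $r_\pm=(1\pm\tanh H)/2$. Its update has moments $\frac12(\mathbb E\Psi\pm\mathbb E[\Psi\tanh H])$. For a symmetric model, the identity $(I\pm[b])^{-1}=(I\mp[b])/(1-|b|^2)$ gives
$$H=w\,(\Delta h+\langle x,u\rangle),\qquad w=\frac{\mu}{\Delta(h_2-\mu^2)},\qquad x_a=\frac{y_a}{w\,(1-R^2|y_a|^2/4p^2)} .$$
This depends only on the type. By (2) and the sign symmetry, the update is again symmetric, with
$$\mu^+=\mathbb E[h\tanh H],\qquad y^+=\frac{2p}{R^2}\,\mathbb E[u\tanh H].\tag{3}$$

*Step 3: the distribution.* With $s$ a uniform angle, define
$$f(\rho)=\mathbb E_s[\cos s\,\tanh(\rho\cos s)],\qquad c(w)=\int_{\mathbb R}\mathrm{sech}^2(b)\cos(b/w)\,db=\frac{\pi/w}{\sinh(\pi/2w)} .$$
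The distribution on types has three kinds of pieces.

- *Rings.* For each $a$, put mass $R^2/(2pf(1))$ on $h=0$, $u_a=\mathbf e(s)$, with the other $u_{a'}$ zero.
- *Gadgets.* Each bank gives a gadget of weight $W'=\lambda'\sqrt M$, with coefficients $g_i=z_{e,c}/\sqrt M$ on its bumps $\mathsf b_i$. The measure $\nu$ gives one-bump gadgets, with weight $d|\nu|$ and coefficient equal to the sign of $\nu$. For a gadget with centers $x^{(i)}$, put $g(u)=\sum_ig_ie^{\mathrm i\langle x^{(i)},u\rangle}$. Take independent $\beta$ uniform on $[-\Delta,\Delta]$ and $u_a\sim\mathcal N(0,\omega_a^2I_2)$. Multiply their law by
$$\frac{R^2\Delta W'}{2p\,c(1)}\,\big|1-e^{\mathrm i\beta}g(u)\big|^2,$$
and use the type $(\beta/\Delta,u)$. If some $|u_a|>R$, an event of negligible mass, replace $u$ by $0$.
- *Anchors.* Divide the remaining mass equally among the four types $(\pm\Delta\pm1,0)$.

Each piece has the sign symmetry, since the $g_i$ are real. The separation of the centers gives $\mathbb E|g|^2=1$ up to a negligible error. Hence rings and gadgets have total mass at most $\Delta^2/p$.

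*Step 4: the update of a symmetric model.* Call $(\mu,y)$ *good* if $|\mu-\Delta|\le2\Delta^3/p$ and $\big||y_a|-1\big|\le\alpha/2$ for all $a$. Then $h_2-\mu^2$ and $w$ are both $1+O(\Delta^4/p)=1+O(\alpha^2)$. So $x_a=(1+O(\alpha^2))y_a$.

On anchors $|H|\ge\Delta^2/2$, and on the other pieces $|h|\le1$. Therefore $|\mu^+-\Delta|\le1.5\Delta^3/p$.

Anchors contribute nothing to $y^+$. Ring $a$ contributes $f(w|x_a|)/f(1)$ times the unit vector along $y_a$.

For a gadget, $b=\langle x,u\rangle$ satisfies $|b|\le2mR\le\Delta/2$. Up to negligible errors,
$$\mathbb E_\beta\tanh(w(\beta+b))=\frac b\Delta,\qquad\mathbb E_\beta\big[e^{\mathrm i\beta}\tanh(w(\beta+b))\big]=\frac{\mathrm i\,c(w)}{2\Delta}e^{-\mathrm ib}.$$
The second identity follows by integrating by parts, and its boundary term is negligible because $\cos\Delta=0$. Expand the squared modulus and undo the truncation. Again up to negligible errors,
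$$\begin{aligned}\mathbb E\big[u\tanh H\,|1-e^{\mathrm i\beta}g|^2\big]&=\frac1\Delta\mathbb E\big[(1+|g|^2)uu^{\mathsf T}\big]x+\frac{c(w)}\Delta\nabla_x\,\mathbb E\big[g(u)e^{-\mathrm i\langle x,u\rangle}\big]\\&=\frac2\Delta(\omega_a^2x_a)_a+\frac{c(w)}\Delta\nabla\sum_ig_i\mathsf b_i(x).\end{aligned}$$
The last step uses the Gaussian characteristic function. The cross terms of $|g|^2$ are negligible because the centers are separated.

Summing the pieces in (3) gives
$$y_a^+=\Big(\frac{f(|y_a|)}{f(1)}+O(\alpha^2)\Big)\frac{y_a}{|y_a|}+\frac{c(w)}{c(1)}\nabla_aF_z(x)+\text{negligible}.\tag{4}$$
Here $|\nabla_aF_z|=O(\omega W)=O(\alpha^2)$, by Cauchy–Schwarz applied to $\mathbb E|u_a||g|$.

The function $f$ is increasing and strictly concave on $[0,\infty)$, with $f(0)=0$. So $0<f'(1)/f(1)<1$, and $\big||y_a^+|-1\big|\le(1-\Omega(1))\alpha/2$. The update is thus good, with a margin of $1/\mathrm{poly}(L)$. The first term of (4) is exactly radial. The angle of $y_a$ therefore changes by $(1+O(\alpha))\partial_{\varphi_a}F_z(x)$, up to a negligible error.

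*Step 5: errors that break the symmetry.* For a model $\gamma$, let $\bar\gamma$ be its orthogonal projection, in moment coordinates, on the affine space of symmetric models. Let $\varepsilon$ be the distance between their moments. Suppose that $\bar\gamma$ is good and $\varepsilon\le\sqrt\delta$. We claim that $\mathrm{EM}_P(\gamma)$ is within $\varepsilon/2$ of that affine space.

On the segment between the two moment vectors, each component has $\theta\ge1/4$, $\|\mu\|\le2\Delta$, $\Sigma\succeq I/2$ and $\|\Sigma-I\|=O(\Delta^2)$. Up to an additive constant, its natural parameters are
$$\Big(\log\theta-\tfrac12\mu^{\mathsf T}\Sigma^{-1}\mu-\tfrac12(\log\det\Sigma+\mathrm{tr}\,\Sigma^{-1}),\ \ \Sigma^{-1}\mu,\ \ -\tfrac12\Sigma^{-1}\Big).$$
The gradient of $\log\det\Sigma+\mathrm{tr}\,\Sigma^{-1}$ is $\Sigma^{-2}(\Sigma-I)$. So $S\mapsto\xi$ has Lipschitz constant $\Delta^{O(1)}$ on the segment, independently of $p$. Thus $H-\bar H=\langle\xi',\Psi\rangle$ with $\|\xi'\|\le\Delta^{O(1)}\varepsilon$.

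Given its type, $v-he_1$ consists of independent, sign-symmetric blocks of norm at most $2\Delta$. For a unit vector $\chi$, expand $\langle\chi,\Psi(v)\rangle$ into terms that are linear in one block, quadratic in one block, or bilinear in two. These terms are pairwise uncorrelated, so the conditional variance is $O(\Delta^4)$. Together with (2), this gives
$$\mathbb E[\langle\chi,\Psi\rangle^2\mid h,u]=\begin{cases}O(\Delta^4p)&\text{always},\\O(\Delta^4)&\text{if }\chi\perp\mathcal A.\end{cases}$$

Since $\mathbb E[\Psi\tanh\bar H]\in\mathcal A$, we must bound $\mathbb E[\langle\chi,\Psi\rangle(\tanh H-\tanh\bar H)]$ for unit $\chi\perp\mathcal A$. By Cauchy–Schwarz, rings and gadgets contribute at most
$$\frac{\Delta^2}p\cdot O(\Delta^4\sqrt p)\cdot\Delta^{O(1)}\varepsilon=\frac{\Delta^{O(1)}}{\sqrt p}\,\varepsilon .$$
Fix $p$ so that this is at most $\varepsilon/4$. On anchors $|\bar H|\ge\Delta^2/2$ and $|H-\bar H|\le1$, so they contribute a negligible multiple of $\varepsilon$. This proves the claim.

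*Step 6: the dataset.* Consider the space of all random choices in Steps 1 and 3. The density on it is the squared modulus of an amplitude. This amplitude is constant on rings and anchors, and proportional to $1-e^{\mathrm i\beta}g(u)$ on each gadget. Up to a negligible error, it equals
$$\psi_*+a''\sum_{e,c}z_{e,c}\psi_{e,c},$$
where $\psi_*$ and $a''$ do not depend on $z$. Here $\psi_{e,c}$ is $-e^{\mathrm i\beta+\mathrm i\langle x',u\rangle}$ on the piece of its bank and zero elsewhere, with $x'$ the center of $\mathsf b_{e,c}$.

By the definition of a bank, the Gram matrix of $\psi_*/\|\psi_*\|$ and the $\psi_{e,c}$ is negligibly close to the identity. Orthonormalize these functions, normalize the amplitude, and round points to a fixed finite $\delta$-net of their sphere. This defines $P_z$ in the form of Lemma 2.3.

Models near good ones are $\mathrm{poly}(L)$-regular. By Lemma 3.1, with probability $0.99$ the updated moments under $V$ and under $P$ differ by at most $\mathrm{poly}(L)\delta$ for all such models. In particular, $V^{\mathsf T}V/n$ is close to $\mathrm{diag}(h_2,4\Delta^2-h_2)\oplus I$, so $\kappa(V)=O(\Delta)$.

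Let $\gamma^0$ be the symmetric model with $\mu=\Delta$ and $y_a=\mathbf e(\varphi^0_a)$, formed for one fixed $z$. Since $h_2$ depends only negligibly on $z$, the distance $\varepsilon_0$ is negligible for every $z$. By induction, along any $\delta$-run,

- $\varepsilon_{t+1}\le\varepsilon_t/2+\mathrm{poly}(L)\delta$, by Step 5;
- $\bar\gamma^{t+1}$ is within $\mathrm{poly}(L)\delta$ of $\mathrm{EM}_P(\bar\gamma^t)$, by the Lipschitz bounds;
- $\bar\gamma^{t+1}$ is good, by the margin in Step 4.

Define the angles of $\gamma$ to be those of the vectors $y_a$ of $\bar\gamma$. These vectors are fixed linear functions of $S_+-S_-$. All three assertions follow for a large enough $C_0$. ∎

#### 4.2.2 A potential that computes

We first describe a program on $q=O(L^5)$ bits with values $\pm1$. Some of the bits form a register holding a pair $(i,s)$, initially $(0,s_0)$. A *round* consists of $q$ instructions, and instruction $j$ sets bit $j$ to a function $f_j$ of other bits. In order, the instructions

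1. look up the $L^2K$ table bits used by $s$;
2. compute $(i+1,G_z(s))$ if $i<N$, and $(i,s)$ otherwise, using fixed gates of fan-in at most two;
3. copy the result into the register.

After $N+1$ rounds no instruction changes any bit. The string $s_N$ is then stored twice, in the register and at the output gates.

Let $C_1$ be a sufficiently large constant, and let $T_0$ be an integer with $L^{C_1}\le T_0\le\delta^{-2}L^{-C_1}$. Put $\lambda_0=\alpha^4$, and let $D$ be the least integer with $4^D\ge6\alpha\lambda_0T_0$. Set
$$\lambda=2^{-D}\lambda_0,\qquad\zeta=L^{C_0+1}\delta/\lambda,\qquad D'=\lceil6\log_2\omega\rceil,\qquad N=\lfloor2^{D-D'}/1000\rfloor .$$
Let $M$ be the largest power of two with $\lambda\zeta\sqrt M\le\lambda_0$. Then $D\le L$, $\delta\le\zeta\le\alpha^2$, $2^L\le M\le4^L$ and $L\le N\le\sqrt M$. Moreover,
$$N\sqrt M\ge\frac{\sqrt{T_0}}{\delta\,\mathrm{poly}(L)} .\tag{5}$$

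We use $D+1$ *gear* angles $\varphi_0,\dots,\varphi_D$ and $q$ *bit* angles $\vartheta_1,\dots,\vartheta_q$, so $m\le L^6$. Bit $j$ *holds* $b\in\{\pm1\}$ if $|\vartheta_j-b\pi/4|\le\alpha$. Divide the circle into $q$ equal consecutive *slots*, starting at $0$. Define the following functions.

- $\chi_j$ is the bump of sharpness $\omega$ on gear $D-D'$, centered at the midpoint of slot $j$.
- $\pi_j$ is the bump of sharpness $1$ on bit $j$, centered at angle $\pi/2$.
- $\tilde f_j=\sum_bf_j(b)\mathsf b_b$, where $b$ runs over the assignments to the inputs of $f_j$. The bump $\mathsf b_b$ has sharpness $\omega$ on those inputs and is centered at the angles $b_a\pi/4$.

When all radii equal $1$, the potential is
$$F_z=\lambda_0\Big[\alpha\sin\varphi_0+\sum_{i=1}^D2^{-i}\cos(2\varphi_{i-1}-\varphi_i)\Big]+\lambda\sum_{j=1}^q\Big[-\frac{\cos4\vartheta_j}{16}+\chi_j\cdot\big(4\cos\vartheta_j+\zeta\tilde f_j\pi_j\big)\Big].\tag{6}$$
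The first bracket drives a train of gears, each turning twice as fast as the previous one. In the second bracket, $\chi_j$ briefly pulls bit $j$ toward $0$, and the weak term $\zeta\tilde f_j\pi_j$ decides on which side it then falls.

The trigonometric factors are signed averages of bumps of sharpness $1$. Indeed,
$$\int_0^{2\pi}\cos(ls+s')\,e^{-|\rho\mathbf e(\varphi)-\mathbf e(s)|^2/2}\,\frac{ds}{2\pi}=e^{-(1+\rho^2)/2}I_l(\rho)\cos(l\varphi+s'),$$
where $I_l>0$ is the modified Bessel function, and we need only $l\in\{1,2,4\}$. This defines $F_z$ at all radii. At radii $1+O(\alpha)$, each trigonometric term is multiplied by a factor $1+O(\alpha)$ that does not depend on the angles.

Each lookup instruction contributes one bank, with $\lambda'=\lambda\zeta$. Thus $W=O(q\lambda_0)\le\alpha^3$, and the family is admissible. Initially we set $\varphi_D=0$ and $2\varphi_{i-1}-\varphi_i=\arcsin\alpha$, and the bits hold their initial values. The next two lemmas apply to any sequence that starts there and satisfies (1). Put $\tau=2^{-D'}\varphi_D$.

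**Lemma 4.3** (Clock). *At all times $|\varphi_{D-D'}-\tau|\le3\alpha$, and $\varphi_D$ moves by at most $3\alpha\lambda$ per step. In each of the first $T_0$ steps, $\varphi_D$ increases by at least $\alpha\lambda/5$. At time $T_0$ we have $\tau\ge2\pi(N+1)$.*

*Proof.* Put $\sigma_i=\sin(2\varphi_{i-1}-\varphi_i)$ for $1\le i\le D$, with $\sigma_0=\alpha\cos\varphi_0$ and $\sigma_{D+1}=0$. As long as all $|\sigma_i|\le2\alpha$, equations (1) and (6) give
$$\varphi_i^{t+1}-\varphi_i^t=\lambda_02^{-i}\big(\sigma_i-\sigma_{i+1}+O(\alpha^2)\big).\tag{7}$$
The error term absorbs the noise $O(\lambda\zeta/L)$. It also absorbs the force $O(q\omega\lambda)$ of the second bracket on gear $D-D'$, because $q\omega2^{-D'}\le\alpha^2$.

Let $(\mathcal L\sigma)_i=4\sigma_{i-1}-5\sigma_i+\sigma_{i+1}$. By (7) and the mean value theorem,
$$\sigma_i^{t+1}=\sigma_i^t+a_i^t\big((\mathcal L\sigma^t)_i+O(\alpha^2)\big),\qquad0<a_i^t\le1/5,\quad1\le i\le D .$$
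For any such coefficient $a$, the expression $\sigma_i+a(\mathcal L\sigma)_i$ is nondecreasing in each entry of $\sigma$. We compare $\sigma$ with
$$\overline\sigma_i=\alpha\Big(1+\frac iD\Big),\qquad\underline\sigma_i=\frac\alpha2\big(1-4^{i-D-1}\big)-\frac{\alpha i}{8D}.$$
These satisfy $\mathcal L\overline\sigma=-3\alpha/D$ and $\mathcal L\underline\sigma=3\alpha/(8D)$, both of which dominate the error $O(\alpha^2)$.

By induction, $|\sigma_i|\le\overline\sigma_i\le2\alpha$ for $i\le D$ at all times. The steps are small, so $|2\varphi_{i-1}-\varphi_i|\le3\alpha$. Summing a geometric series gives $|\varphi_i-2^{i-D}\varphi_D|\le3\alpha$. Together with (7), this proves the first sentence of the lemma.

For $t\le T_0$ we get $|\varphi_0|\le3\alpha\lambda_04^{-D}T_0+3\alpha\le1$. Hence $\sigma_0\ge\alpha/2\ge\underline\sigma_0$, and also $\sigma_{D+1}\ge\underline\sigma_{D+1}$. The same induction gives $\sigma_D\ge\underline\sigma_D=\alpha/4$, and (7) gives the lower bound on the speed.

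Finally, $T_0\ge4^D/(24\alpha\lambda_0)$. So $\tau\ge2^{D-D'}/120\ge2\pi(N+1)$ at time $T_0$. ∎

**Lemma 4.4** (Memory). *For every $t\ge T_0$, a fixed rule recovers $s_N$ from the angles at time $t$, even if each is given with error $1/4$.*

*Proof.* By Lemma 4.3, $\chi_j$ is negligible unless $\tau$ lies in the middle half of slot $j$. It is $1-o(1)$ when $\tau$ is within $\alpha$ of the midpoint. Also, $\tau$ needs more than $L^2/\lambda$ steps to move by $\alpha$.

Suppose that every bit holds a value when $\tau$ enters slot $j$. For $a\ne j$, the increment of $\vartheta_a$ during the visit is
$$\lambda\big((\tfrac14+o(1))\sin4\vartheta_a+O(\zeta\omega)\big).$$
It has size $O(\lambda\alpha)$. Since $\zeta\omega=o(\alpha)$, it points toward the stored value whenever the distance from that value is between $\alpha/2$ and $\alpha$. So bit $a$ keeps holding its value. The same applies to bit $j$ as long as $\chi_j$ remains negligible.

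Suppose that $f_j=+1$ on the values held; the other case follows by reversing signs. Then $\tilde f_j=1+o(1)$, because $f_j$ has $O(L)$ inputs and $L\omega^2\alpha^2=o(1)$. For $|\vartheta|\le1$, the increment of $\vartheta=\vartheta_j$ is $\lambda$ times
$$(\tfrac14+o(1))\sin4\vartheta-(4+o(1))\chi_j\sin\vartheta+b\,\chi_j\zeta+o(\zeta),\qquad b\in[\tfrac1{20},1].\tag{8}$$
The range of $b$ comes from $\partial_\vartheta\pi_j=(1+o(1))\cos\vartheta\,e^{\sin\vartheta-1}$. Put $\vartheta_*=\zeta/500$. Four facts follow from (8).

1. For $0.9\le|\vartheta|\le1$, the increment points toward $0$. So $|\vartheta|\le1$ throughout.
2. While $\chi_j=1-o(1)$ and $\vartheta\le2\vartheta_*$, expression (8) is at least $2\vartheta_*-\vartheta$. So $\vartheta\ge\vartheta_*$ after $O(L/\lambda)$ such steps.
3. For any value of $\chi_j$, expression (8) is positive on $[\vartheta_*,2\vartheta_*]$ and at least $-O(\vartheta)$ on $[2\vartheta_*,1]$. So the inequality $\vartheta\ge\vartheta_*$ persists.
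4. While $\chi_j$ is negligible, an angle in $[\vartheta_*,\pi/8]$ grows by a factor $1+\Omega(\lambda)$ per step. On $[\pi/8,1]$, its distance from $\pi/4$ shrinks by a factor $1-\Omega(\lambda)$ until it is at most $\alpha$. So the bit holds $+1$ after $O(L/\lambda)$ such steps.

A forward passage through slot $j$ therefore executes instruction $j$. By Lemma 4.3, $N+1$ rounds are complete by time $T_0$.

Afterwards the clock may stall or reverse. But every instruction now agrees with the value already stored, so by fact 3 the bit of the current slot keeps its sign. When $\tau$ leaves slot $j$, the function $\chi_j$ has been negligible either for the whole visit or for the last $L^2/\lambda$ steps. In both cases bit $j$ holds its value again.

Thus all bits have the correct sign, and all but at most one hold their values. Each coordinate of $s_N$ is the sign of the sum of the two angles that store it. That sum has magnitude at least $\pi/4-\alpha>1/2$, so errors of $1/4$ do not change its sign. ∎

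### 4.3 The query complexity of a run

We can now combine the lemmas.

**Theorem 4.5.** *There is an absolute constant $C$ such that the following hold for all sufficiently small $\delta$.*

*(a) For all $T\ge1$ and $\Lambda\ge2$, a $\delta$-run of length $T$ on a $\Lambda$-regular instance can be computed with probability $2/3$ using $\mathrm{poly}(\Lambda,L)\min\{\sqrt T/\delta,1/\delta^2\}$ quantum queries, or $\mathrm{poly}(\Lambda,L)/\delta^2$ classical queries.*

*(b) Let $T\ge L^C$ and $n\ge L^C/\delta^2$. There is a family of instances with $n$ rows and a common $\gamma^0$, which are $L^C$-regular for runs of every length and have $k=2$, $\eta=1$, $\kappa(V)\le L^C$ and weights $1/2+o(1)$. Suppose that on each of them a quantum algorithm outputs, with probability $2/3$, a model within $L^{-C}$ of the end of some $\delta$-run of length at least $T$. Then it makes at least*
$$L^{-C}\min\{\sqrt T/\delta,\ 1/\delta^2\}$$
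*queries in the worst case.*

*(c) Let $0<\epsilon_\tau\le L^{-C}$ and $n\ge L^C/\delta^2$. On a family of the same kind, outputting with probability $2/3$ the end of a $\delta$-run whose last step increases $\ell$ by less than $\epsilon_\tau$ takes at least $L^{-C}\min\{1/(\delta\sqrt{\epsilon_\tau}),1/\delta^2\}$ quantum queries.*

*(d) For all $T\ge1$ and $n\ge1/\delta^2$, outputting the end of a $\delta$-run of length $T$ on $2$-regular instances, with probability $2/3$, takes $\Omega(1/\delta)$ quantum or $\Omega(1/\delta^2)$ classical queries.*

*Proof.* Part (a) is Lemma 4.1.

For (b), take $T_0=\min\{T,\lfloor\delta^{-2}L^{-C_1}\rfloor\}$ and apply Lemma 4.2 to the potential (6). The family consists of the datasets that satisfy its conclusions for some $z$.

Run a $Q$-query algorithm on a sample from $P_z$, with $z$ uniform. By Lemma 4.4 and item 2 of Lemma 4.2, its output reveals $s_N$ with probability at least $0.99\cdot2/3>1/2$. By Lemma 2.3, this experiment can be simulated with $2Q$ calls to $O_z$. Lemma 2.2 gives $Q\ge N\sqrt M/200$, and (5) completes the argument.

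For (c), Lemma 4.3 and item 2 of Lemma 4.2 show that each of the first $T_0$ steps has length at least $\alpha\lambda/(5L^{C_0})$. By Lemma 3.2, each such step increases $\ell$ by at least $2L^{-c'}/T_0-L^{c'}\delta^2$, where $c'$ depends only on $C_0$. Taking $C_1\ge2c'$ makes this at least $L^{-c'}/T_0$. Choose
$$T_0=\big\lfloor\min\{L^{-c'}/\epsilon_\tau,\ \delta^{-2}L^{-C_1}\}\big\rfloor .$$
A run that meets the stopping condition is then longer than $T_0$, and the proof of (b) applies.

For (d), take $k=d=1$, rows $\pm1$ with mean in $[-1/4,1/4]$, and the standard Gaussian as $\gamma^0$. Every later iterate gives the mean of the data to within $\delta$. Estimating this mean takes $\Omega(1/\delta)$ quantum queries (Nayak and Wu, 1999) and $\Omega(1/\delta^2)$ classical queries (Canetti et al., 1995). ∎

Part (d) covers the range $T<L^C$, so parts (a), (b) and (d) give the Result stated in the introduction.

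**Corollary 4.6** (Tracking exact EM). *Let $n$ be large and $T\ge(\log_2n)^C$. Approximating the $T$-th exact EM iterate to within $(\log_2n)^{-C}$, with probability $2/3$, takes $\min\{\sqrt{Tn},n\}/\mathrm{polylog}(n)$ quantum queries in the worst case. This holds on $\mathrm{polylog}(n)$-regular instances with $k=2$, $\eta=1$ and $\kappa(V)\le\mathrm{polylog}(n)$.*

*Proof.* Exact EM is a $\delta$-run for every $\delta$. Apply Theorem 4.5(b) with $\delta=(\log_2n)^C/\sqrt n$. ∎

## 5 Conclusions

For polylogarithmically regular instances on large datasets, the worst-case query cost of $T$ iterations of quantum EM can be reduced to $\widetilde O(\min\{\sqrt T/\delta,1/\delta^2\})$, and no further. In this regime, a run to tolerance $\epsilon_\tau\le\delta^2$ has at most a polylogarithmic worst-case advantage over classical EM on one subsample.

The bounds count queries, not gates, and we have not optimized the powers of $L$, which are large. The hard datasets are constructed for the purpose and are not samples from a Gaussian mixture. The lower bound applies to any algorithm that reproduces the outcome of EM from the given initial model. It leaves open the cost of finding an equally good fit by another method.
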